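# Sharp Limits of Two-point Block Preconditioners for Mixed-dimensional Flow in Anisotropic Fractured Porous Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far block preconditioners for mixed-dimensional Darcy flow can be improved while the pressure block remains a two-point matrix. This class contains all positive definite graph Laplacians and symmetric M-matrices, with connections of any length and any number of auxiliary unknowns. We consider lowest-order Raviart–Thomas elements in two and three dimensions. The rock has permeability $\sigma^2$ in one direction and $1$ across it, and transversal fractures enclose well-shaped convex blocks of size $H$. The grids are matching, quasi-uniform of size $h\ll H$, and not aligned with the strong direction. If the tangential fracture permeability is at most $H$, the best attainable condition number for the pressure Schur complement has the exact order
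$$\min\{\sigma,H/h\}+\frac{h}{H\sigma^{-2}+\gamma/K_\nu},$$
where $\gamma$ is the aperture and $K_\nu$ the normal permeability. An explicit graph Laplacian attains this order. The lumped Schur complement of Budiša and Hu exceeds it by a factor of exact order $\min\{\sigma,H/h\}$. We also find the optimal order when extreme eigenvalues are discarded.

## 1 Introduction

Mixed-dimensional models describe fractures and their intersections as lower-dimensional subdomains, coupled to the rock through normal fluxes. The mixed finite element method of Boon, Nordbotten and Yotov [9] turns such a model into a saddle point system with flux matrix $A$ and divergence matrix $B$. Block preconditioners for this system [18, 19] that keep $A$ as the flux block need an approximation of the Schur complement $S=BA^{-1}B^T$.

Budiša and Hu [11] use $S_D=BD_A^{-1}B^T$, where $D_A$ is the diagonal of $A$. This matrix is a graph Laplacian, which makes it suitable for algebraic multigrid. Their bounds depend on the shape regularity of the mesh and are stated to be independent of the physical parameters. The element computation behind them [11, Lemma 4.1] treats the permeability as a scalar, however, whereas rock is often anisotropic. It is natural to try to remove both restrictions by choosing a better graph, with other weights, longer edges or additional nodes.

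Several earlier works bear on this question. Powell and Silvester [21] analyze the lumped Schur complement without fractures and examine the influence of the coefficient. Other solvers for the mixed-dimensional problem are given in [10, 13]. Boman, Hendrickson and Vavasis [8] and Avron, Chen, Shklarski and Toledo [2] approximate stiffness matrices by diagonally dominant matrices element by element, and [2] treats inapproximable elements separately. An obstruction on one element does not rule out a good global approximation. Wide nonnegative stencils for anisotropic diffusion are constructed in [12], with the aim of consistency rather than spectral equivalence to a given matrix. Limits of local smoothers are studied in [17]. We know of no earlier sharp bound over all global graph Laplacian approximations of $S$.

In this paper, we give such a bound for the larger class of two-point matrices (Definition 3.1). The setting is that of the abstract, made precise in Section 2.2. Put
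$$\ell=\min\{\sigma,H/h\},\qquad \tau=\frac{h}{H\sigma^{-2}+\gamma/K_\nu}.\tag{1.1}$$
If the tangential fracture permeability satisfies $K_f\le H$, or if $\tau\le\ell$, then
$$\inf_{G\text{ two-point}}\kappa(G^{-1}S)\asymp \ell+\tau,\qquad \kappa(S_D^{-1}S)\asymp \ell\,(\ell+\tau).\tag{1.2}$$
Thus the pressure block of [11] can be improved by the factor $\ell$, and by no more. For $\sigma\le H/h$ the optimum is the square root of the lumped value. For larger $\sigma$, fractures that are well coupled to the rock bring back quadratic growth in $\sigma$. For other values of $K_f$ we prove upper and lower bounds that need not match.

The proofs start from locking of the discrete flux on non-aligned grids, a phenomenon familiar from [3]. The lower bound uses that a two-point energy controls the pointwise median of three pressures. This is a variant of the contraction property of Dirichlet forms [5], and parallels the closure of binary constraints under majority operations [14]. The upper bound uses an antisymmetric averaging operator along the strong direction, in the spirit of the Hilbert transform argument for parabolic equations [15].

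Section 2 describes the discretization and the assumptions. Section 3 introduces two-point pressure blocks and relates them to the block preconditioners. The bounds are proved in Section 4. Section 5 applies them to explicit networks, and Section 6 lists what remains open.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be an open box containing planar fractures. The fractures and their intersections form subdomains of dimensions $n-1,\dots,0$. The connected components of the remaining rock are called *blocks*. We denote a block by $\omega$, its outer normal by $\nu$, and the number of blocks by $M$. The boundary $\partial\Omega$ consists of a Dirichlet part of positive measure and a no-flow part.

The rock permeability is
$$K=I+(\sigma^2-1)ee^T,\qquad |e|=1,\quad \sigma\ge1 .$$
For $n=2$, every constant positive definite tensor has this form after scaling. For a vector field $v$ we write $v_e=v\cdot e$ and $v_\perp=v-v_ee$.

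The fractures have a scalar tangential permeability $K_f$, integrated over the aperture as in [11], and an interface resistance $\rho=\gamma/K_\nu>0$. The intersections carry arbitrary positive scalar parameters.

### 2.1 Discretization

We use the method of [9, 11] on a simplicial mesh that resolves all subdomains and boundary parts, with matching grids. The pressure space $Q_h$ consists of the piecewise constants on all subdomains, and $N=\dim Q_h$.

A flux is a pair $w=(v,w_f)$. On each block, $v$ belongs to $\mathbb{RT}_0(\omega)$ and has zero normal component on the no-flow boundary. Its normal components on the fractures are the mortar variables. The component $w_f$ collects the lower-dimensional fluxes. For $r\ge1$ put
$$\|v\|_{r,\omega}^2=r^{-2}\|v_e\|_\omega^2+\|v_\perp\|_\omega^2,$$
where a norm indexed by a set alone is the $L^2$ norm. Define
$$a_r(w,w)=\sum_\omega\Big(\|v\|_{r,\omega}^2+\rho\|v\cdot\nu\|_{\partial\omega\cap\Omega}^2\Big)+a_f(w_f,w_f),$$
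$$b(w,p)=\sum_\omega\Big(\langle p,v\cdot\nu\rangle_{\partial\omega\cap\Omega}-(p,\nabla\cdot v)_\omega\Big)+b_f(w_f,p).$$
In the boundary pairing, $p$ is the fracture pressure. The forms $a_f$ and $b_f$ are the analogous sums over the lower-dimensional subdomains, with their scalar permeabilities.

The method uses $a=a_\sigma$. Let $A$ and $B$ be the matrices of $a$ and $b$ in the face basis. The system matrix is
$$\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}.$$
We identify symmetric matrices with quadratic forms and set
$$S_r(p)=\sup_{w\ne0}\frac{b(w,p)^2}{a_r(w,w)},\qquad S=S_\sigma=BA^{-1}B^T,\qquad S_D=BD_A^{-1}B^T .$$
These forms are positive definite [9], and $S_r$ increases with $r$. We write $S_f$ and $S_{f,D}$ for the exact and lumped forms built from $a_f$ and $b_f$.

Let $\Pi_0q\in Q_h$ consist of the means of $q$ over the cells of all dimensions. Suppose that $q$ is Lipschitz and vanishes near $\partial\Omega$ and near the fracture boundaries and intersections. Divergences and normal traces are piecewise constant, so integration by parts gives
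$$b(w,\Pi_0q)=\sum_\omega(\nabla q,v)_\omega+(\nabla_\parallel q,w_f)_{\Omega^{n-1}}.\tag{2.1}$$
Here $\Omega^{n-1}$ is the union of the fractures and $\nabla_\parallel$ is the tangential gradient.

### 2.2 Assumptions and standard estimates

Fix $\delta\in(0,1)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\delta$. The following assumptions hold throughout.

- **(A1)** Each block is a convex polytope of diameter at most $H$ that contains a ball of radius $\delta H$. On each facet, either $e\cdot\nu=0$ or $|e\cdot\nu|\ge\delta$.
- **(A2)** Each rock cell has diameter at most $h$ and contains a ball of radius $\delta h$. Moreover, $H\ge C_0h$ for a sufficiently large $C_0=C_0(\delta)$.
- **(A3)** Any two cells of a block that share a face are joined by a chain of at most $1/\delta$ cells of that block, in which consecutive cells share a face $F$ with $|e\cdot\nu_F|\ge\delta$.
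- **(A4)** Each block has a boundary point $x_\omega$ such that the ball $B(x_\omega,\delta H)$ lies in $\Omega$ and meets the network in exactly one equatorial disc. This disc, the *window* of $\omega$, lies in one fracture subdomain and has $|e\cdot\nu|\ge\delta$. The number $M_0$ of blocks having no no-flow face with $e\cdot\nu\ne0$ is at least one.

Assumption (A3) expresses non-alignment. It holds if $|e\cdot\nu_F|\ge\delta$ for all faces, and it also permits aligned faces that can be bypassed locally. Every interior block counts towards $M_0$. Note that $N\asymp M(H/h)^n$.

Dividing all lengths by $h$ replaces $H,\rho,K_f$ by $H/h,\rho/h,K_f/h$ and multiplies the Schur complements by a common constant. **All lemmas and proofs below therefore use $h=1$.** The theorems are stated for general $h$.

We need four standard facts.

1. For scalar permeabilities, the flux matrix is spectrally equivalent to its diagonal [11, Lemma 4.1]. This applies to $a_1$ and $a_f$. In particular, $S_f\asymp S_{f,D}$.

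2. The Raviart–Thomas interpolant $\Pi$ preserves face fluxes and satisfies $\|\Pi u-u\|_\omega\lesssim\|\nabla u\|_\omega$ [6].

3. For a piecewise constant $u$ on $\omega$, let $\mathcal Iu$ be the continuous piecewise linear function obtained by averaging at the vertices. With $[u]_F$ the jump across $F$, we have (cf. [16])
$$\|\nabla\mathcal Iu\|_\omega^2+\sum_{T\subset\omega}\|\mathcal Iu-u\|_{L^\infty(T)}^2\lesssim\sum_{F\text{ interior}}[u]_F^2.\tag{2.2}$$

4. On a convex set $U$, a function with mean $\bar z$ satisfies $\|z-\bar z\|_U\le\operatorname{diam}(U)\|\nabla z\|_U$ [20]. On a block,
$$\|z\|_{\partial\omega}^2\lesssim r^{-1}\|z\|_\omega^2+r\|\nabla z\|_\omega^2,\qquad 0<r\le H.\tag{2.3}$$
The latter follows from the divergence theorem for $z^2(x-x_0)$, with $x_0$ the center of the ball in (A1).

## 3 Block preconditioners

### 3.1 Two-point pressure blocks

**Definition 3.1.** A symmetric positive definite matrix $G$ on $Q_h$ is a *two-point matrix* if
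$$G(p)=\min_u\sum_j\big(\alpha_jx_{i_j}+\beta_jx_{i'_j}\big)^2,\qquad x=(p,u).$$
Here $u$ is a finite, possibly empty, vector of auxiliary unknowns. The real coefficients and the index pairs are arbitrary.

Without auxiliary unknowns, these are the matrices of factor width at most two. They coincide with the positive definite symmetric H-matrices [7], and include the diagonally dominant matrices and the M-matrices. The matrix $S_D$ is two-point, because each flux basis function couples at most two pressures.

Let $\mu_1\ge\dots\ge\mu_N>0$ be the eigenvalues of $G^{-1}S$, and define
$$\kappa_k(G)=\mu_{k+1}/\mu_{N-k},\qquad 0\le k<N/2.$$
Thus $\kappa_0(G)=\kappa(G^{-1}S)$. By interlacing, $\kappa_k(G)$ bounds from below the condition number obtained from any symmetric positive definite rank-$k$ modification of $G$ or $G^{-1}$.

**Lemma 3.2.** *If $G$ is two-point and $p^0$ is the componentwise median of $p^1,p^2,p^3$, then $G(p^0)\le G(p^1)+G(p^2)+G(p^3)$.*

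*Proof.* Extend each $p^l$, $l=1,2,3$, by its minimizing auxiliary vector to $x^l$. Let $x^0$ be the componentwise median of these extensions. The median of three numbers commutes with multiplication by any real scalar, and it is 1-Lipschitz in the maximum norm. Hence
$$|\alpha x^0_i+\beta x^0_{i'}|=\big|\operatorname{med}_l(\alpha x^l_i)-\operatorname{med}_l(-\beta x^l_{i'})\big|\le\max_l|\alpha x^l_i+\beta x^l_{i'}|.$$
Square, sum over the terms of $G$, and note that $x^0$ extends $p^0$. ∎

**Lemma 3.3.** *Let $m\ge4k+1$, and let $p_c^0,\dots,p_c^3\in Q_h$ depend linearly on $c\in\mathbb R^m$. Suppose that, for all $c$,*
$$p_c^0=\operatorname{med}(p^1_c,p^2_c,p^3_c),\qquad S(p^0_c)\ge X|c|^2,\qquad S(p^j_c)\le Y|c|^2\quad(j=1,2,3).$$
*Then $\kappa_k(G)\ge X/(3Y)$ for every two-point matrix $G$.*

*Proof.* We have $S\le\mu_{k+1}G$ on a subspace of codimension $k$, and $S\ge\mu_{N-k}G$ on another. Since $m>4k$, some $c\ne0$ places $p^0_c$ in the first subspace and $p_c^1,p_c^2,p_c^3$ in the second. By Lemma 3.2,
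$$X|c|^2\le\mu_{k+1}G(p^0_c)\le\mu_{k+1}\sum_{j=1}^3G(p^j_c)\le3\kappa_k(G)Y|c|^2.\qquad∎$$

### 3.2 Norm and field-of-values equivalence

Replacing $S_D$ by $G$ in the preconditioners of [11] gives
$$\mathcal B_D=\begin{pmatrix}A&0\\0&G\end{pmatrix}^{-1},\qquad \mathcal B_L=\begin{pmatrix}A&0\\-B&G\end{pmatrix}^{-1}.$$
For $x=(w,p)$ we use the norm $\|x\|^2=a(w,w)+G(p)$ and its inner product. The field-of-values constants $\xi_1,\xi_2$ are the best constants in
$$(\mathcal B_L\mathcal Ax,x)\ge\xi_1\|x\|^2,\qquad \|\mathcal B_L\mathcal Ax\|\le\xi_2\|x\|.$$
The next lemma is a standard computation, included for completeness.

**Lemma 3.4.** *We have $\kappa(\mathcal B_D\mathcal A)\ge\kappa_0(G)^{1/2}$, and $\xi_2/\xi_1\ge\kappa_0(G)$ whenever $\xi_1>0$. If $G$ is scaled so that $\mu_N=1$, then $\kappa(\mathcal B_D\mathcal A)\le3\kappa_0(G)^{1/2}$, $\xi_1\ge\frac12$ and $\xi_2\le2\kappa_0(G)$.*

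*Proof.* Changing the sign of the second block row is an isometry and makes $\mathcal B_D\mathcal A$ self-adjoint. The resulting eigenvalues are $\frac12(1\pm\sqrt{1+4\mu_i})$ and possibly $1$. The largest modulus is at least $\sqrt{\mu_1}$, and the smallest is at most $\sqrt{\mu_N}$. If $\mu_N=1$, all moduli lie in $[0.6,\,1.7\sqrt{\mu_1}]$.

Next,
$$\mathcal B_L\mathcal A=\begin{pmatrix}I&A^{-1}B^T\\0&G^{-1}S\end{pmatrix}$$
has the $\mu_i$ among its eigenvalues, so $\xi_1\le\mu_N$ and $\xi_2\ge\mu_1$. If $\mu_N=1$, then
$$(\mathcal B_L\mathcal Ax,x)=a(w,w)+b(w,p)+S(p)\ge\tfrac12\big(a(w,w)+S(p)\big)\ge\tfrac12\|x\|^2,$$
$$\|\mathcal B_L\mathcal Ax\|^2\le2a(w,w)+(2\mu_1+\mu_1^2)G(p)\le3\mu_1^2\|x\|^2.\qquad∎$$

## 4 Optimal Two-point Preconditioners for the Mixed-dimensional Model

### 4.1 Locking of the flux

On a non-aligned grid, the transversal part of a discrete flux controls the gradient of its strong component.

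**Lemma 4.1.** *For every $v\in\mathbb{RT}_0(\omega)$ there is a continuous piecewise linear function $z$ such that*
$$\|\nabla\cdot v\|_\omega+\|v-ze\|_\omega+\|v-ze\|_{\partial\omega}+\|\nabla z\|_\omega\lesssim\|v_\perp\|_\omega .$$

*Proof.* On a cell $T$ with barycenter $x_T$ we have $v=\bar v_T+n^{-1}(\nabla\cdot v)(x-x_T)$. The transversal parts of these two terms are orthogonal in $L^2(T)$, and $\|(x-x_T)_\perp\|_T\asymp1$. With $u_T=\bar v_T\cdot e$, it follows that
$$|\nabla\cdot v|_T|+\|v-u_Te\|_{L^\infty(T)}\lesssim\|v_\perp\|_T.\tag{4.1}$$
Continuity of the normal component across $F=T\cap T'$ gives
$$|u_T-u_{T'}|\,|e\cdot\nu_F|\lesssim\|v_\perp\|_T+\|v_\perp\|_{T'}.$$
Sum this along the chains of (A3). Each cell lies in boundedly many chains, so $\sum_F[u]_F^2\lesssim\|v_\perp\|_\omega^2$. The claim for $z=\mathcal Iu$ follows from (2.2) and (4.1). ∎

The next lemma compares $S$ with the Schur complements for smaller anisotropy.

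**Lemma 4.2.**

1. *$S_D\asymp S_1$.*
2. *$S\lesssim(1+\tau/\ell)S_\ell$.*
3. *For $1\le r\le\ell$, we have $S\lesssim S_r$ on a subspace of codimension at most $M\lceil H/r\rceil^n$.*

*Proof.* (1) A rock basis function $\phi$ satisfies $\|\phi\|_T\asymp\|\nabla\cdot\phi\|_T\lesssim\|\phi_\perp\|_T$ by (4.1). Hence the diagonals of $a_\sigma$ and $a_1$ are comparable. The diagonal of $a_1$ is spectrally equivalent to $a_1$.

(2) There is nothing to prove if $\ell=\sigma$, so let $\ell=H$. Let $D$ be the window of $\omega$, whose measure is comparable to $H^{n-1}$. The Poincaré inequality and (2.3), applied to $z-\bar z$, give
$$\|z\|_\omega^2\lesssim H^2\|\nabla z\|_\omega^2+H\|z\|_D^2 .$$
Take $z$ from Lemma 4.1. Since $|e\cdot\nu|\ge\delta$ on $D$, we have $\|z\|_D\lesssim\|v\cdot\nu\|_D+\|v_\perp\|_\omega$. Therefore
$$H^{-2}\|v_e\|_\omega^2\lesssim\|v_\perp\|_\omega^2+H^{-1}\|v\cdot\nu\|_D^2 .$$
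Summing over the blocks gives $a_H\lesssim(1+(\rho H)^{-1})a$. Trivially, also $a_H\le\sigma^2H^{-2}a$. The claim follows from $\min\{\sigma^2/H,1/\rho\}\le2\tau$.

(3) Cut each block by a grid of cubes into at most $\lceil H/r\rceil^n$ convex pieces of diameter at most $\sqrt n\,r$. Consider those $p$ for which $w=A^{-1}B^Tp$ has $\int_Uv_e=0$ on every piece $U$. For such $w$,
$$\|v_e\|_U\le\|v_e-\bar z_U\|_U\le\|v_e-z\|_U+\sqrt n\,r\|\nabla z\|_U .$$
Lemma 4.1 gives $\|v_e\|_\omega\lesssim r\|v_\perp\|_\omega$, so $a_r(w,w)\lesssim a(w,w)$. Hence $S(p)=b(w,p)^2/a(w,w)\lesssim S_r(p)$. ∎

### 4.2 Lower bounds

We construct pressures of large energy that are medians of three pressures of small energy. A *box* of radius $r$ is a set
$$\Big\{x_0+te+\sum_{l=1}^{n-1}\theta_le_l:\ |t|<r,\ |\theta_l|<r\Big\},$$
where the vectors $e_l$ are orthonormal. We use two kinds.

- A *rock box* has $e_l\perp e$, and its closure lies in a block.
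- A *fracture box* has $x_0=x_\omega$ and $r=\delta H/4$, and the $e_l$ are tangent to the window of $\omega$. It lies in the ball of (A4) and meets the network exactly at $t=0$.

In both cases, the coordinates $(t,\theta)$ are bi-Lipschitz with constants depending on $\delta$, and $\partial_e=\partial_t$. With $\Lambda(s)=(1-|s|)_+$, we associate with a box the function
$$\chi=\Lambda(t/r)\prod_l\Lambda(\theta_l/r).$$
Take $m$ boxes of the same kind and radius, at mutual distance greater than $1$. For $c\in\mathbb R^m$ put $\chi_c=\sum_ic_i\chi_i$ and $p_c^0=\Pi_0\chi_c$.

We assume $r\ge r_0$ for a sufficiently large $r_0=r_0(\delta)\ge1$. For fracture boxes, this is the condition that fixes $C_0$ in (A2). Finally, define
$$\eta=(1+K_f/H)^{1/2}+\frac hH\,(1+K_f/H).$$
Thus $\eta\asymp1$ when $K_f\le H$.

**Lemma 4.3.** *There are $p_c^1,p_c^2,p_c^3\in Q_h$, linear in $c$ and with median $p^0_c$, such that*
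$$S(p_c^j)\lesssim r^{n-1}|c|^2\ \text{ for rock boxes},\qquad S(p_c^j)\lesssim\eta\,r^{n-1}|c|^2\ \text{ for fracture boxes}.$$

*Proof.* Fix a smooth 1-periodic function $g$ with mean zero and $g=1$ on $[1/6,1]$. Let $J$ be an integer with $1\le J\le\lceil\sqrt r\rceil$, and put $s=r/J$. In each box define
$$q^j=\chi\,g(\theta_1/s-j/3),\qquad j=1,2,3.$$
Set $q_c^j=\sum_ic_iq_i^j$ and $p_c^j=\Pi_0q^j_c$.

*The median.* In each box, $q^j$ differs from $\chi$ only on a family of stripes. Stripes for different $j$ are separated by at least $s/6\ge\sqrt r/12$ in the coordinate $\theta_1$. For $r\ge r_0$, a cell therefore meets at most one box and at most one of the three families. So on each cell, at least two of the $q_c^j$ coincide with $\chi_c$. The same holds for their means, and the median is $p_c^0$.

*A transversal primitive.* Since $r=Js$, we have $\sum_{i\in\mathbb Z}\Lambda((u+is)/r)=J$ for every $u$. Because $g$ has mean zero, this implies
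$$\int_{\mathbb R}\Lambda(u/r)\,g(u/s-j/3)\,du=0.$$
Consequently, the function
$$\Psi^j=\frac1r\Lambda'(t/r)\prod_{l\ge2}\Lambda(\theta_l/r)\int_{-\infty}^{\theta_1}\Lambda(u/r)\,g(u/s-j/3)\,du$$
is supported in the closed box, vanishes at $\theta_1=\pm r$, and satisfies $\partial_eq^j=\partial_{\theta_1}\Psi^j$. One integration by parts, using a bounded primitive of $g$, shows that the inner integral is $O(s)$. Hence
$$|\Psi^j|\lesssim1/J,\qquad |\nabla q^j|\lesssim J/r .$$

*The energy.* Given a flux $w=(v,w_f)$, take $z$ from Lemma 4.1 on each block. A segment in the box with direction $e_1$ and $t\ne0$ stays in one block. Integrating by parts along these segments gives, for one box,
$$(\nabla q^j,v)_\omega=(\nabla q^j,v-ze)_\omega-(\Psi^j,\partial_{\theta_1}z)_\omega .$$
We sum over the disjoint boxes and use Lemma 4.1 and (2.1). This yields
$$S(p^j_c)\lesssim\|\nabla q_c^j\|^2_\Omega+\sum_ic_i^2\|\Psi^j_i\|_\Omega^2+K_f\|\nabla_\parallel q_c^j\|_{\Omega^{n-1}}^2\lesssim r^{n-1}\Big(\zeta\frac{J^2}r+\frac r{J^2}\Big)|c|^2,$$
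where $\zeta=1$ for rock boxes and $\zeta=1+K_f/r$ for fracture boxes. With $J=\lceil r^{1/2}\zeta^{-1/4}\rceil$, the bracket is $\lesssim\zeta^{1/2}+\zeta/r$. ∎

**Lemma 4.4.** *For rock boxes with $r_0\le r\le\sigma$,*
$$S(p^0_c)\gtrsim r^n|c|^2.$$
*For fracture boxes whose blocks count towards $M_0$ and have mutual distance greater than $3H$,*
$$S(p_c^0)\gtrsim\tau H^{n-1}|c|^2.$$

*Proof.* In a rock box, let $z_i=\Lambda(2t/r+1)\prod_l\Lambda(\theta_l/r)$. This function is supported where $\partial_t\chi_i\ge0$, and $(\partial_e\chi_i,z_i)\asymp r^{n-1}$. Put $z=\sum_ic_iz_i$ and $w=(\Pi(ze),0)$. This flux has zero normal component on all block boundaries.

Both $\|\nabla z\|_\Omega$ and $\|\nabla\chi_c\|_\Omega$ are $\lesssim r^{n/2-1}|c|$. By (2.1) and the interpolation estimate, for $r\ge r_0$,
$$b(w,p_c^0)\ge(\partial_e\chi_c,z)-Cr^{n-2}|c|^2\gtrsim r^{n-1}|c|^2,$$
$$a(w,w)\lesssim(\sigma^{-2}r^n+r^{n-2})|c|^2\lesssim r^{n-2}|c|^2 .$$
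This proves the first claim.

For fracture boxes, let $\omega_1,\dots,\omega_m$ be the associated blocks. The block $\omega_i$ contains one half of the $i$-th box and meets no other box. Thus $\big|\int_{\omega_i}\partial_e\chi_i\big|\asymp H^{n-1}$. Let $\epsilon_i$ be the sign of this integral.

Take $v=\epsilon_ic_ie$ on $\omega_i$, $v=0$ on the other blocks, and $w_f=0$. This flux is admissible by the definition of $M_0$. It satisfies $b(w,p^0_c)\gtrsim H^{n-1}|c|^2$ and
$$a(w,w)\le\sum_ic_i^2\big(\sigma^{-2}|\omega_i|+\rho|\partial\omega_i|\big)\lesssim\tau^{-1}H^{n-1}|c|^2.\qquad∎$$

**Theorem 4.5.** *Assume (A1)–(A4). Every two-point matrix $G$ satisfies*
$$\kappa_k(G)\gtrsim\min\big\{\ell,\ (N/(k+1))^{1/n}\big\},\qquad 0\le k<N/2 .$$
*Moreover, there is $c_0=c_0(\delta)\in(0,1)$ such that*
$$\kappa_k(G)\gtrsim\ell+\tau/\eta,\qquad 0\le k\le c_0M_0 .$$

*Proof.* Put $r=c_1\min\{\ell,(N/(k+1))^{1/n}\}$ for a small $c_1=c_1(\delta)$. If $r<r_0$, the first claim follows from $\kappa_k\ge1$.

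Otherwise, note that each block contains a cube of side $\delta H$ with one edge parallel to $e$. These cubes hold $M\lfloor\delta H/(4r)\rfloor^n$ rock boxes at mutual distance at least $2r$. Since $N\asymp MH^n$, this number is at least $4k+1$ if $c_1$ is small. Lemmas 3.3, 4.3 and 4.4 give $\kappa_k(G)\gtrsim r$.

By a volume count, only boundedly many blocks lie within distance $3H$ of a given one. A greedy choice therefore yields $m\ge\max\{1,c_2M_0\}$ blocks as in Lemma 4.4, with $c_2=c_2(\delta)\le1$. Put $c_0=c_2/5$. For $k\le c_0M_0$ we have $m\ge4k+1$, and the same three lemmas give $\kappa_k(G)\gtrsim\tau/\eta$. In this range $(N/(k+1))^{1/n}\gtrsim H$, so the first claim also gives $\kappa_k(G)\gtrsim\ell$. ∎

The same test functions give the order of the lumped approximation.

**Theorem 4.6.** *Under (A1)–(A4),*
$$\ell^2+\frac{\ell\,\tau}{1+K_f/H}\ \lesssim\ \kappa_0(S_D)\ \lesssim\ \ell(\ell+\tau).$$

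*Proof.* By Lemma 4.2(1), we may replace $S_D$ by $S_1$. The upper bound follows from
$$S_1\le S\lesssim(1+\tau/\ell)S_\ell\le(1+\tau/\ell)\,\ell^2S_1 .$$

For the lower bound, let $p$ be the indicator of a rock cell that has an interior face. Then $S(p)\lesssim1$ by (4.1). Testing with the basis function of that face gives $S_1(p)\gtrsim1$. So the smallest eigenvalue of $S_1^{-1}S$ is $\lesssim1$.

For a single box, (2.1) gives $S_1(\Pi_0\chi)\lesssim\zeta r^{n-2}$, with $\zeta$ as in the proof of Lemma 4.3. Apply Lemma 4.4 to a rock box with $r\asymp\ell$, and then to a fracture box. The largest eigenvalue is therefore $\gtrsim\ell^2$ and $\gtrsim H\tau/(1+K_f/H)$. If $\ell$ is too small to admit the rock box, the first of these bounds is trivial. Since $H\ge\ell$, the proof is complete. ∎

**Remark 4.7.** We have $\kappa_0(S_D)\le\kappa(D_A^{-1}A)$. Theorem 4.6 thus shows that Lemma 4.1 of [11] does not hold uniformly over permeability tensors. Its scalar case, which we use, is unaffected.

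### 4.3 An alternative pressure block

We now construct a graph Laplacian that attains the lower bound. Fix $1\le r\le\ell$.

We first separate the blocks by hybridization [1]. Let $P=(p,\lambda)$ consist of cell values in $\omega$ and face values on $\partial\omega$. For $v\in\mathbb{RT}_0(\omega)$, without boundary conditions, define
$$b_\omega(v,P)=\langle\lambda,v\cdot\nu\rangle_{\partial\omega}-(p,\nabla\cdot v)_\omega,\qquad S_{\omega,r}(P)=\sup_{v\neq 0}\frac{b_\omega(v,P)^2}{\|v\|_{r,\omega}^2}.$$
Then
$$S_r(p)=S_f(p)+\sum_\omega\min_\lambda\Big(S_{\omega,r}(p,\lambda)+\rho^{-1}\|\lambda-p\|^2_{\partial\omega\cap\Omega}\Big),\tag{4.2}$$
where $\lambda$ vanishes on Dirichlet faces. To see this, write $S_r(p)=\max_w\big(2b(w,p)-a_r(w,w)\big)$. On the fracture faces, insert
$$2\langle p,v\cdot\nu\rangle-\rho\|v\cdot\nu\|^2=\min_\lambda\big(2\langle\lambda,v\cdot\nu\rangle+\rho^{-1}\|\lambda-p\|^2\big).$$
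On the no-flow faces, use $\lambda$ as a Lagrange multiplier. Duality for convex quadratic programs allows the minimum and maximum to be exchanged.

We approximate $S_{\omega,r}$ by the sum of two graph Laplacians. The first is
$$L(P)=\sum_F[P]_F^2 .$$
The sum runs over all faces of the mesh of $\omega$. On a boundary face, the jump is the difference between $\lambda_F$ and the adjacent cell value.

The second connects unknowns along the strong direction. Use coordinates $t=x\cdot e$ and $y\in e^\perp$. By (A1),
$$\omega=\{(t,y):\ y\in\omega',\ \alpha(y)<t<\beta(y)\},$$
where $\alpha$ and $\beta$ have Lipschitz constant at most $1/\delta$. On the chord $I=I(y)=(\alpha,\beta)$, put
$$d=d(y)=\min\{r,\beta-\alpha\},\qquad \psi(s)=d^{-1}(1-s/d)_+ .$$
For a function $u$ on $I$ with end values $u_\alpha,u_\beta$, let
$$E_I(u)=\frac1{d^2}\iint_{\substack{t,t'\in I\\0<t'-t<d}}|u(t')-u(t)|^2\,dt\,dt'+\frac12\int_I\Big(\psi(\beta-t)|u_\beta-u(t)|^2+\psi(t-\alpha)|u(t)-u_\alpha|^2\Big)dt .$$
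Define $E(P)=\int_{\omega'}E_{I(y)}\,dy$, using $p$ in the interior and $\lambda$ for the end values. This is a sum of squared differences of unknowns with nonnegative weights. For a Lipschitz function $q$, we define $E(q)$ in the same way, using its trace.

The next two lemmas bound $E$ from above and below in terms of $\partial_eq$.

**Lemma 4.8.** *For every Lipschitz function $q$ on $\omega$ there is a Lipschitz function $z$ with*
$$(\partial_eq,z)_\omega=E(q),\qquad \|z\,e\cdot\nu\|^2_{\partial\omega}\le E(q),\qquad \|\nabla z\|_\omega+r^{-1}\|z\|_\omega\lesssim\|\nabla q\|_\omega .$$

*Proof.* On each chord, put $u(t,t')=q(t',y)-q(t,y)$ and define
$$z(t,y)=\int_I\operatorname{sgn}(t'-t)\,\psi(|t'-t|)\,u(t,t')\,dt' .$$
Exchanging $t$ and $t'$ in the part where $t'<t$ gives
$$\int_Iz\,\partial_tq\,dt=\frac12\iint_{t<t'}\psi(t'-t)\,(\partial_{t'}-\partial_t)\,u^2\,dt\,dt' .$$
Integrate by parts in each variable. There is no contribution from $t=t'$, where $u=0$. The sides $t'=\beta$ and $t=\alpha$ give the two end terms of $E_I(q)$. The interior term is $-\iint\psi'(t'-t)u^2$, which is the first term of $E_I(q)$. This proves the identity.

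Since $\int_0^\infty\psi=1/2$, the Cauchy–Schwarz inequality gives $z(\alpha,y)^2+z(\beta,y)^2\le E_I(q)$. On the top and bottom of $\omega$, the measure $|e\cdot\nu|\,ds$ projects to $dy$. This proves the second claim.

For the third claim, substitute $t'=t+\vartheta d$ to obtain
$$z=\int_{\vartheta_-}^{\vartheta_+}\operatorname{sgn}(\vartheta)(1-|\vartheta|)\big(q(t+\vartheta d,y)-q(t,y)\big)\,d\vartheta,$$
where $\vartheta_+=\min\{1,(\beta-t)/d\}$ and $\vartheta_-=-\min\{1,(t-\alpha)/d\}$. We have $|\nabla d|\lesssim1$ and $|\nabla\vartheta_\pm|\lesssim1/d$. Put
$$R(t,y)=\frac1d\int_{I\cap[t-d,t+d]}|\nabla q(t',y)|\,dt' .$$
Each difference of $q$ in the integrand is at most $dR$ in modulus, so $|z|\le dR\le rR$. Differentiating the integrand contributes $O(|\nabla q|+R)$, and differentiating the limits contributes $O(R)$. Thus $|\nabla z|\lesssim|\nabla q|+R$ almost everywhere. In particular, $z$ is Lipschitz on the convex set $\omega$. Young's inequality on each chord gives $\|R\|_\omega\le2\|\nabla q\|_\omega$. ∎

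**Lemma 4.9.** *For Lipschitz functions $q$ and $z$ on $\omega$,*
$$(\partial_eq,z)_\omega^2\lesssim E(q)\big(r^{-1}\|z\|_\omega^2+r\|\nabla z\|_\omega^2\big).$$

*Proof.* Divide a chord into $J=\lceil2|I|/d\rceil$ equal intervals. Their length lies in $[d/3,d/2]$. Let $t_1,\dots,t_{J-1}$ be the division points, $m_j$ the means of $q$ on the intervals, and $m$ the corresponding step function.

Points in the same or adjacent intervals are less than $d$ apart, and $\psi\ge1/(2d)$ on $[0,d/2]$. Jensen's inequality therefore gives
$$d^{-1}\|q-m\|_I^2+\sum_j(m_{j+1}-m_j)^2+(q(\alpha)-m_1)^2+(q(\beta)-m_J)^2\lesssim E_I(q).$$
Integration by parts gives
$$\int_Iz\,\partial_tq=(q(\beta)-m_J)z(\beta)-(q(\alpha)-m_1)z(\alpha)+\sum_j(m_{j+1}-m_j)z(t_j)-\int_I(q-m)\,\partial_tz .$$
By the trace inequality on each interval,
$$z(\alpha)^2+z(\beta)^2+\sum_jz(t_j)^2\lesssim d^{-1}\|z\|_I^2+d\|\partial_tz\|_I^2 .$$
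Applying Cauchy–Schwarz, first on each chord and then in $y$, we obtain
$$(\partial_eq,z)_\omega^2\lesssim E(q)\int_{\omega'}\big(d^{-1}\|z\|_I^2+d\|\partial_tz\|_I^2\big)\,dy .$$
Chords with $d=r$ already have the required form. On the others, $d=|I|<r$ and
$$d^{-1}\|z\|_I^2\le2z(\beta)^2+2r\|\partial_tz\|_I^2 .$$
Finally, $\int_{\omega'}z(\beta(y),y)^2\,dy\le\|z\|^2_{\partial\omega}$, and (2.3) applies because $r\le H$. ∎

**Lemma 4.10.** *On every block, $L+E\lesssim S_{\omega,r}\lesssim r\,(L+E)$.*

*Proof.* Fix $P=(p,\lambda)$, write $L=L(P)$, and let $q=\mathcal Ip$. By (2.2),
$$\|\nabla q\|_\omega^2+\sum_T\|q-p\|^2_{L^\infty(T)}+\|q-\lambda\|^2_{\partial\omega}\lesssim L.\tag{4.3}$$
A chord meets a cell in a set of length at most $\min\{1,|I|\}\le d$. The projection of a cell onto $\omega'$ has bounded measure. Hence
$$E(q-P)\lesssim\int_{\omega'}d^{-1}\|q-p\|_I^2\,dy+\|q-\lambda\|_{\partial\omega}^2\lesssim L .$$
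It follows that $L+E(P)\asymp L+E(q)$, so we may work with $E(q)$.

*Lower bound.* The form $b_\omega(v,P)$ is the sum of the face fluxes of $v$ times the signed jumps of $P$. Choose the fluxes equal to these jumps. Then $b_\omega(v,P)=L$ and $\|v\|_{r,\omega}^2\le\|v\|_\omega^2\lesssim L$, so $L\lesssim S_{\omega,r}(P)$.

Next, take $z$ from Lemma 4.8 and put $v=\Pi(ze)$. By (4.3),
$$\|v\|_{r,\omega}\lesssim\|\nabla z\|_\omega+r^{-1}\|z\|_\omega\lesssim L^{1/2}.$$
Since $\Pi$ preserves face fluxes,
$$b_\omega(v,P)=(\partial_eq,z)_\omega+\langle\lambda-q,z\,e\cdot\nu\rangle_{\partial\omega}-(p-q,\partial_ez)_\omega\ge E(q)-CL^{1/2}E(q)^{1/2}-CL .$$
The left side is at most $S_{\omega,r}(P)^{1/2}\|v\|_{r,\omega}\lesssim S_{\omega,r}(P)$. Thus $E(q)\lesssim S_{\omega,r}(P)$.

*Upper bound.* Let $v\in\mathbb{RT}_0(\omega)$ be arbitrary, and now take $z$ from Lemma 4.1. Then
$$r^{-1}\|z\|_\omega^2+r\|\nabla z\|_\omega^2\lesssim r\|v\|^2_{r,\omega}.$$
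By (2.3) and Lemma 4.1, also $\|v\cdot\nu\|^2_{\partial\omega}\lesssim r\|v\|_{r,\omega}^2$. Write
$$b_\omega(v,P)=(\partial_eq,z)_\omega+(\nabla q,v-ze)_\omega+\langle\lambda-q,v\cdot\nu\rangle_{\partial\omega}-(p-q,\nabla\cdot v)_\omega .$$
Lemma 4.9 bounds the first term. Lemma 4.1, (4.3) and the boundary estimate bound the others. Together they give $b_\omega(v,P)^2\lesssim r\,(E(q)+L)\|v\|_{r,\omega}^2$. ∎

The alternative pressure block is
$$G_r(p)=S_{f,D}(p)+\sum_\omega\min_\lambda\Big(L(p,\lambda)+E(p,\lambda)+\rho^{-1}\|\lambda-p\|^2_{\partial\omega\cap\Omega}\Big),\tag{4.4}$$
again with $\lambda=0$ on Dirichlet faces. It is a graph Laplacian with grounded Dirichlet nodes and auxiliary nodes on the block boundaries. In particular, it is a two-point matrix.

**Theorem 4.11.** *Under (A1)–(A4), and for all fracture parameters,*
$$\kappa_0(G_\ell)\lesssim\ell+\tau .$$
*For $M\le k<N/2$ there is $r\in[1,\ell]$ such that $\kappa_k(G_r)\lesssim\min\{\sigma,(N/k)^{1/n}\}$.*

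*Proof.* By (4.2), Lemma 4.10 and $S_f\asymp S_{f,D}$,
$$G_r\lesssim S_r\lesssim rG_r .$$
Since $S_r\le S$, all eigenvalues of $G_r^{-1}S$ are $\gtrsim1$. For $r=\ell$, Lemma 4.2(2) gives $S\lesssim(\ell+\tau)G_\ell$, which proves the first claim.

For the second, put $j=\lfloor(k/M)^{1/n}\rfloor$ and $r=\min\{\sigma,\max\{1,H/j\}\}$. Then $r\le\ell$ and $r\lesssim\min\{\sigma,(N/k)^{1/n}\}$. If $r=\sigma$, then $S\lesssim rG_r$ everywhere. Otherwise $M\lceil H/r\rceil^n\le Mj^n\le k$, and Lemma 4.2(3) gives $S\lesssim rG_r$ on a subspace of codimension at most $k$. In both cases $\mu_{k+1}\lesssim r$. ∎

**Remark 4.12.** The graph of $G_r$ has $O(N)$ nodes and $O(Nr)$ edges. Every weighted graph has a reweighted subgraph with linearly many edges whose Laplacian is equivalent within a factor of two [4]. The orders in Theorem 4.11 are therefore also attained with $O(N)$ edges.

### 4.4 Block diagonal and triangular preconditioners

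Let $\kappa_k^*$ denote the infimum of $\kappa_k(G)$ over all two-point matrices. We can now state the main result.

**Theorem 4.13.** *Assume (A1)–(A4), and let $\ell$ and $\tau$ be given by (1.1).*

1. *If $K_f\le H$ or $\tau\le\ell$, then*
$$\kappa_k^*\asymp\ell+\tau\quad(0\le k\le c_0M_0),\qquad \kappa_0(S_D)\asymp\ell(\ell+\tau).$$
2. *Under the same condition, the infimum of $\kappa(\mathcal B_D\mathcal A)$ over all two-point pressure blocks is of order $(\ell+\tau)^{1/2}$. The infimum of $\xi_2/\xi_1$ for $\mathcal B_L$, over those with $\xi_1>0$, is of order $\ell+\tau$. A multiple of $G_\ell$ attains both orders.*
3. *For all fracture parameters and $M\le k<N/2$,*
$$\kappa_k^*\asymp\min\{\sigma,(N/k)^{1/n}\}.$$

*Proof.* Either condition in (1) gives $\ell+\tau/\eta\asymp\ell+\tau$ and makes the two bounds of Theorem 4.6 comparable. So (1) follows from Theorems 4.5, 4.6 and 4.11. Part (2) then follows from Lemma 3.4. For (3), combine Theorems 4.5 and 4.11, noting that $(N/k)^{1/n}\lesssim H/h$ when $k\ge M$. ∎

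**Remark 4.14.** The condition $\tau\le\ell$ holds if $\sigma\le H/h$. It also holds if $\gamma/K_\nu\ge h^2/H$. Hence the term $\tau$ can dominate only through the coupling between rock and fractures.

**Remark 4.15.** Suppose that a fixed fraction of the blocks is interior and $K_f\le H$. By (1), the term $\tau$ survives discarding a small multiple of $M$ eigenvalues. By (3), it disappears when $M$ eigenvalues are discarded. It thus corresponds to a number of modes proportional to the number of blocks.

## 5 Examples

The following examples are consequences of Section 4. No numerical experiments are involved.

### 5.1 Example: two-dimensional regular network

Divide the unit square by horizontal and vertical fractures into at least $3\times3$ equal square blocks. Use a fine uniform grid of squares, each cut along the direction $(1,1)$, and let $e=(2,1)/\sqrt5$. Every edge has $|e\cdot\nu|\ge1/\sqrt{10}$, so (A1)–(A4) hold with an absolute $\delta$.

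For $K_f\le H$, Theorem 4.13 gives the following orders.

| Regime | Lumped block $S_D$ | Best two-point block |
|---|---|---|
| $\sigma\le H/h$ | $\sigma^2$ | $\sigma$ |
| $\sigma\ge H/h$ and $\gamma/K_\nu\le H/\sigma^2$ | $\sigma^2$ | $\sigma^2h/H$ |
| $\sigma\ge H/h$ and $H/\sigma^2\le\gamma/K_\nu\le h^2/H$ | $HK_\nu/\gamma$ | $hK_\nu/\gamma$ |
| $\sigma\ge H/h$ and $\gamma/K_\nu\ge h^2/H$ | $(H/h)^2$ | $H/h$ |

The third row shows that strong anisotropy also destroys robustness in the aperture and the normal permeability. The fourth shows the same for the mesh size.

### 5.2 Example: isotropic rock on a stretched mesh

Apply the map $x\mapsto K^{-1/2}x$ to the preceding example. The Piola transformation preserves all face fluxes. The matrices $A$ and $B$ are therefore unchanged if the new rock has the scalar permeability $\sigma$, and if $K_f$ and $\rho$ are multiplied on each fracture by the factor by which its length changes. The new triangles have aspect ratio of order $\sigma$.

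The first two rows of the table then describe isotropic rock. They show that the dependence on shape regularity in [11] can be quadratic in the aspect ratio. They also show that no two-point pressure block removes this dependence.

### 5.3 Example: three-dimensional regular network

Divide the unit cube into at least $3\times3\times3$ equal cubic blocks. Use the Kuhn triangulation of a fine cubic grid, and let $e=(1,2,3)/\sqrt{14}$. The face normals are coordinate vectors and their normalized differences, so $|e\cdot\nu|\ge1/\sqrt{28}$. The assumptions hold, and the table of Section 5.1 applies unchanged.

## 6 Conclusions

Under (A1)–(A4), and when $K_f\le H$ or $\tau\le\ell$, we have found the best condition number that a two-point pressure block can achieve. Connections along the strong direction improve the lumped Schur complement by the factor $\min\{\sigma,H/h\}$. No choice of weights, signs, connections or auxiliary nodes gains more than a further constant.

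The results concern condition numbers and field-of-values constants, and do not give lower bounds on Krylov iteration counts. The block preconditioners in Theorem 4.13 use the exact flux block $A$. Methods with an augmented flux block, such as those of [10], lie outside the class considered. So do pressure solvers that are not spectrally equivalent to a two-point matrix.

Two cases remain open. When $K_f\gg H$ and $\tau\gg\ell$, we have only shown that $\kappa_0^*$ lies between the orders $\ell+\tau/\eta$ and $\ell+\tau$. Three-dimensional rock with two strong directions is not covered, since Lemma 4.1 uses a single one.
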